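# Optimal precision of the chiral condensate and a sixth-power law for heavy flavors in chiral random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be learned from the $k$ smallest Dirac eigenvalues of $n$ independent samples of a massive chiral Gaussian ensemble. The Dyson index $\beta>0$, the topological charge and the number of flavors are fixed, and the matrix size satisfies $N\ge10k^2$. As $k\to\infty$, the minimax relative error of the chiral condensate is asymptotic to $2/(\pi k\sqrt{\beta n})$, uniformly in the quark masses. If the smallest scaled mass is $\mu\ge k$, the law of the $k$ eigenvalues lies within Hellinger distance $O((k/\mu)^3)$ of a quenched law with a shifted condensate. Detecting the flavors with the condensate unknown therefore requires of order $(\mu/k)^6$ samples. That many suffice when $k$ and $\mu/k$ exceed fixed constants and $N\ge\mu$. As an application, for the chiral symplectic ensemble with four degenerate flavors, zero topological charge and $\mu\ge50$, every unbiased estimate based on the smallest eigenvalue has relative error above $1/(4\sqrt n)$. This exceeds three error bars quoted for two-color QCD by Fuji, Kanamori and Nishigaki.

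## 1 Introduction

In the chirally broken phase of a gauge theory, the lowest Dirac eigenvalues $\lambda_i$ are described by chiral random matrix theory (RMT) in the variables $\zeta_i=\Sigma V\lambda_i$ and $\mu_a=\Sigma Vm_a$ [1]. The volume $V$ and the quark masses $m_a$ are known in a lattice simulation, so a fit to RMT measures the chiral condensate $\Sigma$. Distributions of individual eigenvalues were derived in [2]. Fuji, Kanamori and Nishigaki [3] made them computable for the massive chiral symplectic ensemble (GSE) needed in two-color QCD, by evaluating Janossy densities with a Nyström-type quadrature. They then fitted $\Sigma$ to the smallest eigenvalue of staggered lattice data, at scaled masses as large as 82.

Once the distributions are known accurately, a statistical limitation remains. How much can be gained from more eigenvalues or a better fit? Can the data check the flavor number, which [3] sets to $N_F=4$ rather than 8 because of taste breaking?

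Parts of the answer are known. Dyson and Mehta [4] found that, among linear statistics of a long sequence of bulk levels, a semicircular weight estimates the mean spacing best. Nishigaki [5] observed that combining eight individual distributions sharpens the fit of $\Sigma$. Heavy flavors decouple as $\mu_a\to\infty$ [6]. Chiral perturbation theory gives the leading effect of sea quarks on the spectral density [7], and this has been used to resolve them on the lattice [8]. We know of no earlier bound for these ensembles that covers every method of analysis, nor of a decoupling rate for the joint law.

This paper provides both, for independent samples of the Gaussian ensemble.

- The Fisher information about $\log\Sigma$ in the first $k$ eigenvalues is asymptotic to $\beta\pi^2k^2/4$. Smoothed versions of the Dyson–Mehta statistic attain it, so nonlinear methods gain nothing asymptotically. The $k$-th eigenvalue alone carries only $o(k^2)$.
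- Flavors of scaled mass at least $\mu\ge k$ can be absorbed into $\Sigma$ up to an error of order $(k/\mu)^3$. The exponent 3 is optimal.

The proofs use integration by parts along vector fields, as in [9, 10]. The local law adapts the argument of Bourgade, Mody and Pain [11] to the hard edge; see [12] for a recent bulk version. The main new step is to project the loop equation onto the observed eigenvalues and iterate it there.

Sect. 2 introduces the model and the loop equations. Sect. 3 treats the condensate and Sect. 4 the heavy flavors. Sect. 5 applies the bounds to the fits of [3], and Sect. 6 concludes. Auxiliary estimates are proved in the Appendices.

## 2 Fisher information for chiral Gaussian random matrix ensembles

### 2.1 Massive ensembles and the estimation problem

Put $\sigma=\Sigma V$ and $x_i=\zeta_i^2$. On the chamber $0<x_1<\dots<x_N$, the ensemble of [3] has density

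$$P(x)\propto\prod_{i}\Big(x_i^{\,b}\,e^{-\beta x_i/8N}\prod_{a=1}^\alpha(x_i+\mu_a^2)^{f_a}\Big)\prod_{i<j}(x_j-x_i)^\beta,\qquad b=\tfrac{\beta(\nu+1)}2-1. \tag{2.1}$$

We allow any $\beta>0$, $\nu\ge0$ and $m_a\ge0$, and real multiplicities $f_a\in[0,f_{\max}]$. The flavor number is $N_F=\sum_af_a$. The ensemble is *quenched* if $N_F=0$.

The data are $\lambda_i=\zeta_i/\sigma$, $i\le k$, from $n$ independent samples. The *score* is the derivative of the log-likelihood in a parameter, and its variance is the Fisher information. Let $I_k$ be the information about $\log\sigma$ in one sample, at fixed $m_a$. By the Cramér–Rao inequality, an unbiased estimator of $\Sigma$ has relative standard deviation at least $(nI_k)^{-1/2}$.

Write $\Pi$ for the conditional expectation given $x_1,\dots,x_k$. The score of the data is $\Pi$ applied to the score of all $N$ eigenvalues.

Throughout, $L=\pi k$ and $N\ge10k^2$. Averages are written $\langle\cdot\rangle$ and $L^p$ norms $\|\cdot\|_p$. Constants may depend on $\beta,\nu,\alpha,f_{\max},p$ and fixed test functions, but not on $N$, $k$, $n$ or the masses. In particular, $N$ may be arbitrarily large at fixed $k$ and $\mu_a$.

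### 2.2 Loop equations

For a vector field $w$ tangent to the walls of the chamber, define

$$\partial_w=\sum_iw_i\partial_{x_i},\qquad S_w=\operatorname{div}w+\partial_w\log P,\qquad \mathcal A_wG=S_wG+\partial_wG. \tag{2.2}$$

A function $v$ with $v(0)=0$ gives the field $w_i=v(x_i)$. With $v[x,x']=(v(x)-v(x'))/(x-x')$,

$$S_v=\sum_i\Big(v'(x_i)+v(x_i)\Big[\frac b{x_i}+\sum_a\frac{f_a}{x_i+\mu_a^2}-\frac\beta{8N}\Big]\Big)+\beta\sum_{i<j}v[x_i,x_j]. \tag{2.3}$$

Tangency removes the boundary terms in an integration by parts, so

$$\langle F\,\mathcal A_wG\rangle=-\langle G\,\partial_wF\rangle. \tag{2.4}$$

In particular $\langle S_w\rangle=0$. Since $\partial_wS_w=S_{(w\cdot\nabla)w}-\operatorname{tr}(Dw)^2+w\cdot(\nabla^2\log P)w$, we also have

$$\langle S_w^2\rangle=\big\langle\operatorname{tr}(Dw)^2-w\cdot(\nabla^2\log P)w\big\rangle. \tag{2.5}$$

The variable $S_w$ does not depend on the coordinates, and (2.5) also holds in the coordinates $\zeta_i$.

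For $\operatorname{Re}z>0$ put

$$g_z(x)=\frac{z^2}{x+z^2},\qquad y(z)=\sum_ig_z(x_i),\qquad X(z)=y(z)-\langle y(z)\rangle,\qquad v_z(x)=xg_z(x). \tag{2.6}$$

As $v_z[x,x']=g_z(x)g_z(x')$, eq. (2.3) gives the loop equation

$$S_{v_z}=\frac\beta2y(z)^2+\frac{\beta z^2}{8N}y(z)-\frac{\beta z^2}8+\sum_ih_z(x_i), \tag{2.7}$$

where $h_z=(1-\frac\beta2)g_z^2+bg_z+\sum_af_ag_z(1-g_{\mu_a})$.

We write

$$r(z)=\sqrt{1+\frac{z^2}{16N^2}}-\frac z{4N},\qquad \mathcal E(\psi)=\iint_{\mathbb R^2}\psi[u,u']^2\,du\,du'=\int_{\mathbb R}|\xi||\hat\psi(\xi)|^2d\xi .$$

**Lemma 2.1.**

(a) If $\operatorname{Re}z>0$, and $|z|\le N$ or $|\arg z|\le\pi/4$, then $\|y(z)-zr(z)/2\|_p\le C|z|/\operatorname{Re}z$.

(b) For $t\ge100k$, $\ \mathbb P(\zeta_k>t)\le Ct^{-p}$.

(c) Let $\psi$ be even, smooth and compactly supported. Put $c_\psi=\frac1\pi\int_0^\infty\psi$ and $Z(\ell)=\sum_i\psi(\zeta_i/\ell)-c_\psi\ell$. Then $\|Z(\ell)\|_p\le C$ for $L/2\le\ell\le2L$, and $\operatorname{Var}Z(L)\to\mathcal E(\psi)/4\pi^2\beta$ as $k\to\infty$.

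The proof is in Appendices A and B. By (c), $L^{-1}\sum_i\delta_{\zeta_i/L}$ converges locally to $du/\pi$, with all moments. Also $\mathbb P(|\zeta_k/L-1|>\delta)=O(k^{-p})$ for each $\delta>0$.

Products of the functions $g_z$ reduce to single ones by Cauchy's formula:

$$\prod_jg_{z_j}(x)=-\frac1{\pi i}\oint\Big[\prod_jg_{z_j}(-\omega^2)\Big]g_\omega(x)\,\frac{d\omega}\omega. \tag{2.8}$$

The contour bounds the union of the discs $|\omega-z_j|\le\delta|z_j|$, with $\delta$ small and fixed. If $\operatorname{Re}z_j\ge c|z_j|$, the bracket is bounded on it. The centered sum of such a product over the eigenvalues is therefore an integral of $X(\omega)$ against a measure of bounded total variation.

Let $H(z)$ be the centered version of $\sum_ih_z(x_i)$. Subtracting the mean from (2.7) gives

$$\Lambda(z)X(z)=S_{v_z}-\frac\beta2\big(X(z)^2-\langle X(z)^2\rangle\big)-H(z), \tag{2.9}$$

$$\Lambda(z)=\beta\langle y(z)\rangle+\frac{\beta z^2}{8N}=\frac{\beta z}2\sqrt{1+\frac{z^2}{16N^2}}+O(1). \tag{2.10}$$

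The estimate in (2.10) holds for $|\arg z|\le\pi/4$. On any smaller sector, Lemma 2.1(a) and (2.8) bound $X$ and $H$ in every $L^p$.

### 2.3 Integrating out the unobserved eigenvalues

Let $T=\Pi S_x$, where $S_x$ belongs to $v(x)=x$. The variable $T$ is the score for dilating the law of $(x_1,\dots,x_k)$. Differentiating (2.1), and using $\partial_z\sum_i\log(1+x_i/z^2)=2(y(z)-N)/z$, we find the scores

$$\log\sigma:\quad 2T+2\sum_af_a\,\Pi X(\mu_a),\qquad\qquad f_a:\quad-2\int_{\mu_a}^\infty\Pi X(z)\,\frac{dz}z. \tag{2.11}$$

We will often use the following *locality* property. On the event $\{\zeta_k<\ell\}$, the variable $\Pi\mathcal A_wG$ depends only on the components $w_1,\dots,w_k$ on that event. This follows from (2.4) by taking $F$ to be a function of $x_1,\dots,x_k$ supported there. Applying (2.4) twice gives the same property for $\Pi\mathcal A_v\mathcal A_{\tilde v}1$.

The next two lemmas are proved in Appendix C. We abbreviate $\mathcal A_z=\mathcal A_{v_z}$.

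**Lemma 2.2.** Let $\ell\ge1$, $v(x)=\ell^2U(x/\ell^2)$ and $\tilde v(x)=\ell^2\tilde U(x/\ell^2)$. Assume that $U,\tilde U$ are smooth, vanish at 0, and are supported in a fixed bounded interval. Then

$$\|S_v\|_p\le C\ell\|U\|_{C^2},\qquad\|\partial_{\tilde v}S_v\|_p\le C\ell^2\|U\|_{C^2}\|\tilde U\|_{C^2}.$$

**Lemma 2.3.** Let $z,z'$ lie in the sector $|\arg z|\le\pi/4$, with moduli at least $ck$ for a fixed $c>0$. Let $G$ be 1 or a product of at most two variables $X(\omega)$ with $\omega$ in that sector. Then

$$\|T\|_p+\|\Pi\mathcal A_zG\|_p\le Ck,\qquad\|\Pi\mathcal A_z\mathcal A_{z'}1\|_p\le Ck^2,\qquad\|\Pi S_{v_z}-T\|_p\le\frac{Ck^3}{|z|^2}.$$

## 3 Optimal precision of the chiral condensate

### 3.1 A bound for finite $k$

**Proposition 3.1.** If $b\ge0$, then

$$\sqrt{I_k}\le\sqrt{\tfrac\beta2\langle\zeta_k^2\rangle}+2\sum_af_a\|\Pi X(\mu_a)\|_2. \tag{3.1}$$

*Proof.* Take $w_i=x_{\min(i,k)}$. By locality $T=\Pi S_w$. Moreover $\operatorname{tr}(Dw)^2=\operatorname{div}w=k$. The ratios $w_i/x_i$, $w_i/(x_i+\mu_a^2)$ and $(w_j-w_i)/(x_j-x_i)$ lie in $[0,1]$. They appear squared in (2.5) and to the first power in $S_w$, with the same nonnegative coefficients. Hence

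$$\|T\|_2^2\le\langle S_w^2\rangle\le\Big\langle S_w+\frac\beta{8N}\sum_iw_i\Big\rangle\le\frac\beta8\langle x_k\rangle .$$

Now use (2.11). ∎

Equality holds for $k=1$ in the quenched ensemble with $b=0$. There $x_1$ is exponential with mean $8/\beta$, and $I_1=4$.

### 3.2 The Fisher information at large $k$

**Proposition 3.2.** Let $k\to\infty$.

(a) $I_k=(1+o(1))\,\beta\pi^2k^2/4$, uniformly in the masses.

(b) The information about $\log\sigma$ in $\lambda_k$ alone is $o(k^2)$.

(c) Suppose $\mu_a/L\to\kappa_a\in(0,\infty)$, and put $q_a=\sqrt{1+\kappa_a^2}-\kappa_a$. The information in the direction $(\delta\log\sigma,\delta f_a)=(t/L,\dot f_a)$ converges to

$$\frac\beta4\Big(t-\frac4\beta\sum_a\dot f_aq_a\Big)^2+\frac4\beta\sum_{j=3,5,\dots}\frac1j\Big(\sum_a\dot f_aq_a^j\Big)^2. \tag{3.2}$$

*Proof.* Part (a) is the case $t=1$, $\dot f=0$ of the argument for (c). In that case no assumption on the masses is used.

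By (2.9) and (2.11), the score equals $\Pi S_v+O(1/L)$ in $L^2$, where

$$v(x)=\frac{2t}Lx-2\sum_a\dot f_a\int_{\mu_a}^\infty\frac{v_z(x)\,dz}{z\Lambda(z)} .$$

Lemma 2.3 gives $\|\Pi S_v\|_4\le C$, so events of vanishing probability may be ignored. By (2.10), $v(L^2\xi)/L\to2\sqrt\xi\,\varphi(\sqrt\xi)$ in $C^2$ on compact sets, with

$$\varphi(u)=tu-\frac2\beta\sum_a\dot f_a\arctan\frac u{\kappa_a}.$$

The limiting field is thus $\sum_i\varphi(\zeta_i/L)\partial_{\zeta_i}$. Expand $\varphi(\cos\theta)=\sum_{j\text{ odd}}\varphi_j\cos j\theta$, and put $J=\sum_jj\varphi_j^2$. The series

$$\arctan\frac{\cos\theta}\kappa=2\sum_{j\text{ odd}}(-1)^{(j-1)/2}\,\frac{q^j}j\cos j\theta$$

shows that (3.2) equals $\beta J/4$.

Consider $\Psi(\omega)=\sum_j\varphi_j(\omega-\sqrt{\omega^2-1})^j$ in the upper half-plane, with boundary values $\varphi_*-i\psi_*$. The odd function $\varphi_*$ equals $\varphi$ on $[-1,1]$. The even function $\psi_*$ vanishes outside $[-1,1]$, and $\psi_*(\cos\theta)=\sum_j\varphi_j\sin j\theta$. Conformal invariance of the Dirichlet integral gives

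$$\mathcal E(\varphi_*)=\mathcal E(\psi_*)=2\pi\int_{\operatorname{Im}\omega>0}|\Psi'|^2=\pi^2J .$$

*Upper bound.* Let $\tilde\varphi$ be odd, smooth, compactly supported, and equal to $\varphi$ on a neighborhood of $[-1,1]$. Let $\tilde S$ be the variable $S_w$ for the field $\sum_i\tilde\varphi(\zeta_i/L)\partial_{\zeta_i}$. Locality and Lemma 2.2 give $\|\Pi S_v\|_2\le\|\tilde S\|_2+o(1)$.

Apply (2.5) in the coordinates $\zeta_i$. The one-body terms are $O(1/L+L/N)$. With $u_i=\zeta_i/L$, the two-body terms give

$$\langle\tilde S^2\rangle=\frac\beta{L^2}\Big\langle\sum_{i<j}\big(\tilde\varphi[u_i,u_j]^2+\tilde\varphi[u_i,-u_j]^2\big)\Big\rangle+o(1)\longrightarrow\frac\beta{4\pi^2}\mathcal E(\tilde\varphi). \tag{3.3}$$

Here we used the law of large numbers on $[0,R]$. The terms with $u_j>R$ contribute $O(1/R)$, because $\sum_{u_j>R}u_j^{-2}\le2y(RL)/R^2$.

Now construct $\varphi_*$ from a slightly larger interval, and truncate and mollify it away from $[-1,1]$. This brings $\mathcal E(\tilde\varphi)$ arbitrarily close to $\pi^2J$. Hence $\limsup\|\Pi S_v\|_2^2\le\beta J/4$.

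*Lower bound.* Let $\psi$ be even, smooth and supported in $(-1,1)$, and put $F=\sum_{i\le k}\psi(\zeta_i/L)$. This differs from the sum over all $i$ with probability $O(k^{-p})$. By (2.4) and Lemma 2.1(c),

$$\langle F\,\Pi S_v\rangle\to-\frac1\pi\int_0^1\varphi\psi',\qquad\operatorname{Var}F\to\frac{\mathcal E(\psi)}{4\pi^2\beta}.$$

The Cauchy–Schwarz inequality gives $\liminf\|\Pi S_v\|_2^2\ge4\beta(\int_0^1\varphi\psi')^2/\mathcal E(\psi)$. By dilation and mollification, let $\psi\to\psi_*$. Since $\int_0^1\varphi\psi_*'=-\pi J/4$, the bound tends to $\beta J/4$. This proves (a) and (c).

For (b), condition on $\zeta_k$ alone. Locality then requires only that $\tilde\varphi(u)=u$ for $|u-1|<\delta$. Take $\tilde\varphi(u)=u\chi(|u|)$, where $\chi$ is a smoothed cutoff that falls from 1 to 0 linearly in $\log|u-1|$ between $|u-1|=\delta$ and $\sqrt\delta$. Then $\mathcal E(\tilde\varphi)=O(1/|\log\delta|)$. Apply (3.3) and let $\delta\to0$. ∎

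For a single degenerate mass, minimizing (3.2) over $t$ gives the information about $N_F$ that remains when $\Sigma$ is unknown:

$$\frac4\beta\big(\operatorname{artanh}q^2-q^2\big)\sim\frac1{48\beta\kappa^6}\qquad(\kappa\to\infty). \tag{3.4}$$

### 3.3 An optimal estimator

**Proposition 3.3.** Fix an open interval $\mathcal J\subset(0,\infty)$. As $k\to\infty$, uniformly in $n\ge1$ and in the masses,

$$\inf_{\hat\sigma}\,\sup_{\sigma\in\mathcal J}\Big\langle\Big(\frac\sigma{\hat\sigma}-1\Big)^2\Big\rangle=\frac{4+o(1)}{\beta\pi^2k^2n}.$$

The infimum is over all estimators based on the data, biased or not.

*Proof.* Put $\Delta=1/\sigma$, so that the loss is $(\hat\Delta/\Delta-1)^2$. The information about $\Delta$ is $I_k/\Delta^2$. For a smooth compactly supported prior $\varpi$, the van Trees inequality [13] reads

$$\int\langle(\hat\Delta-\Delta)^2\rangle\,\varpi\,d\Delta\ \ge\ \Big(n\int\frac{I_k}{\Delta^2}\,\varpi\,d\Delta+\int\frac{\varpi'^2}\varpi\,d\Delta\Big)^{-1}.$$

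A prior on $[\Delta_0,(1+\delta)\Delta_0]$ bounds the minimax risk below by $(1+\delta)^{-2}(n\sup I_k+C_\delta)^{-1}$. Proposition 3.2(a) gives the lower bound.

For the upper bound, take a nonzero even smooth $\psi\ge0$ supported in $(-1,1)$, and define

$$W=\frac{c_\psi\lambda_k}{1+\sum_{i<k}\psi(\lambda_i/\lambda_k)}.$$

The variable $\ell Z'(\ell)$ is the statistic $Z$ associated with $-u\psi'(u)$. By Lemma 2.1(c), the supremum of $|Z(\ell)-Z(L)|$ over $|\ell/L-1|\le\delta$ therefore has $L^p$ norm at most $C\delta$. Together with $|Z(\zeta_k)|\le C(k+\zeta_k)$ and the tail bounds, this gives

$$\|Z(\zeta_k)-Z(L)\|_p\to0. \tag{3.5}$$

It follows that, in $L^2$,

$$L(\sigma W-1)=-\frac{L\,(1+Z(\zeta_k))}{1+\sum_{i<k}\psi(\zeta_i/\zeta_k)}=-\frac{1+Z(L)}{c_\psi}+o(1).$$

Thus $L^2\operatorname{Var}(\sigma W)\to\mathcal E(\psi)/4\pi^2\beta c_\psi^2$.

The calibration curve $M(\Delta)=\langle W\rangle$ satisfies, uniformly in $\Delta>0$,

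$$M'(\Delta)=\langle\sigma W\rangle-2\sum_af_a\operatorname{Cov}\big(\sigma W,y(\mu_a)\big)=1+O(1/k).$$

Let $\bar W$ be the sample mean and put $\hat\Delta=M^{-1}(\bar W)$. Its risk is at most $(1+O(1/k))\operatorname{Var}(\sigma W)/n$.

Finally, let $\psi$ approach the Dyson–Mehta weight $\sqrt{1-u^2}$, for which $\mathcal E=\pi^2$ and $c_\psi=1/4$. Then $\mathcal E(\psi)/4\pi^2\beta c_\psi^2\to4/\beta$. ∎

## 4 Decoupling of heavy flavors

The sixth power in (3.4) was obtained by letting $k\to\infty$ first. We now prove a bound of the same order for every $k$. Let $\mu=\min_a\mu_a$, and let $d(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ be the Hellinger distance.

**Proposition 4.1.** Let $\mu\ge k\ge1$. There is a $\sigma_{\rm eff}$ with

$$\log\frac{\sigma_{\rm eff}}\sigma=-\frac2\beta\sum_a\frac{f_a}{\mu_a}+O\Big(\frac1{\mu^2}+\frac1N\Big)$$

such that the laws of $(\lambda_1,\dots,\lambda_k)$ satisfy

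$$d\big(\text{massive at }\sigma,\ \text{quenched at }\sigma_{\rm eff}\big)\le C(k/\mu)^3. \tag{4.1}$$

For any test between these two laws based on $n$ samples, the two error probabilities sum to at least $1-C\sqrt n\,(k/\mu)^3$.

### 4.1 Iteration of the projected loop equation

Put $\varepsilon=k/\mu$. In this section, $O(\cdot)$ applied to a random variable bounds its $L^2$ norm. The proposition is trivial for bounded $\mu$. We may therefore assume $|\Lambda(z)|\ge\beta|z|/4$ on

$$\mathcal D=\{|z|\ge\mu/2,\ |\arg z|\le\pi/4\}.$$

Call a random variable *basic* if it is an integral of $X(\omega)$ against a complex measure of bounded total variation on $\mathcal D$. Basic variables are centered and bounded in every $L^p$. Lemma 2.3 extends to them by integration.

By (2.8), $H(z)$ is basic. Also $\partial_{v_z}X(\omega)=-\sum_i(g_zg_\omega(1-g_\omega))(x_i)$, with $|g_\omega|\le1$ and $|g_z|\le\sqrt2\,g_{|z|}$. Hence, for basic $B$,

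$$\partial_{v_z}B=(\text{a constant of size }O(|z|))+(\text{a basic variable}). \tag{4.2}$$

Each use of (2.8) enlarges the support of the measure by a relative amount $\delta$. We start from $[\mu,\infty)$ and nest at most four such uses, so for small $\delta$ all supports stay in $\mathcal D$.

*Step 1: linear terms.* Apply $\Pi$ to (2.9). Lemma 2.3 gives $\Pi X(z)=O(k/|z|)$. Thus $\Pi B=O(\varepsilon)$ for every basic $B$.

*Step 2: products.* Multiply (2.9) by $G$ before applying $\Pi$:

$$\Lambda\,\Pi(XG)=\Pi\mathcal A_zG-\Pi\,\partial_{v_z}G-\Pi\Big[\Big(\frac\beta2(X^2-\langle X^2\rangle)+H\Big)G\Big]. \tag{4.3}$$

Here $\Lambda$, $X$ and $H$ are evaluated at $z$. If $G$ is basic, the right side is a constant plus $O(k)$. If $G$ is a product of two basic variables, (4.2) and Step 1 show that it is $O(k+|z|\varepsilon)$. Divide by $\Lambda$ and integrate over $z$. For basic $B,B',B''$ we obtain

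$$\Pi(BB')=\langle BB'\rangle+O(\varepsilon),\qquad\Pi(BB'B'')=O(\varepsilon). \tag{4.4}$$

*Step 3: the quadratic term.* Apply $\Pi\mathcal A_z$ to (2.9). Since $S_{v_z}=\mathcal A_z1$, Lemma 2.3 gives $\Pi\mathcal A_zX(z)=O(k^2/|z|)$.

Now take $G=X(z)$ in (4.3). By Step 1, (4.2) and (4.4), each of the other terms on the right is a constant plus $O(\varepsilon)$. Dividing by $\Lambda$ yields

$$\Pi\big(X(z)^2-\langle X(z)^2\rangle\big)=O(\varepsilon^2). \tag{4.5}$$

*Step 4: the term $H$.* Eq. (2.9), Steps 1 and 2, and the last bound of Lemma 2.3 give

$$\Pi X(\omega)=\frac T{\Lambda(\omega)}+O\Big(\frac{k^3}{|\omega|^3}+\frac\varepsilon{|\omega|}\Big).$$

Integrate this against the measure that represents $H(z)$. Since $\varepsilon^3+\varepsilon/\mu\le2\varepsilon^2$, we get $\Pi H(z)=\gamma(z)T+O(\varepsilon^2)$. The coefficient $\gamma(z)=O(1/\mu)$ is deterministic. Inserting this and (4.5) into (2.9), we conclude that, for real $z\ge\mu$,

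$$\Lambda(z)\,\Pi X(z)=\Pi S_{v_z}-\gamma(z)T+O(\varepsilon^2). \tag{4.6}$$

Taking real parts, we may assume that $\gamma(z)$ is real.

*Proof of Proposition 4.1.* Replace $f_a$ by $\tau f_a$, $0\le\tau\le1$. Let $p_\tau$ be the resulting density of $(x_1,\dots,x_k)$. The estimates above are uniform in $\tau$. By (4.6) and Lemma 2.3,

$$\Pi X(z)=\frac{1-\gamma(z)}{\Lambda(z)}\,T+O\Big(\frac{k^3}{z^3}+\frac{\varepsilon^2}z\Big).$$

Eq. (2.11) then gives $\partial_\tau\log p_\tau=-\Gamma(\tau)T+O(\varepsilon^3)$, where

$$\Gamma(\tau)=2\sum_af_a\int_{\mu_a}^\infty\frac{1-\gamma(z)}{z\Lambda(z)}\,dz=\frac4\beta\sum_a\frac{f_a}{\mu_a}+O\Big(\frac1{\mu^2}+\frac1N\Big).$$

The last step uses (2.10) and $\int_\mu^\infty z^{-2}(1+z^2/16N^2)^{-1/2}dz=r(\mu)/\mu$.

Put $\theta(\tau)=\int_0^\tau\Gamma$ and $\tilde p_\tau(x)=e^{k\theta}p_\tau(e^\theta x)$. The dilation adds $\Gamma T$ to the score, so $\partial_\tau\log\tilde p_\tau=O(\varepsilon^3)$ in $L^2(\tilde p_\tau)$. Therefore

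$$d(\tilde p_0,\tilde p_1)\le\frac12\int_0^1\|\partial_\tau\log\tilde p_\tau\|_{L^2(\tilde p_\tau)}\,d\tau\le C\varepsilon^3 .$$

This is (4.1) with $\sigma_{\rm eff}=\sigma e^{-\theta(1)/2}$. The total variation distance between the $n$-fold products is at most $\sqrt n\,d$, which gives the statement on tests. ∎

### 4.2 The exponent is optimal

**Proposition 4.2.** There are constants $k_0,C_0,C,c>0$ and, for each $k$, a scale-invariant statistic $F(\lambda_1,\dots,\lambda_k)$ with the following property. Suppose $k\ge k_0$, $C_0k\le\mu\le N$, and the lightest flavor has $f_a\ge1$. Then $\operatorname{Var}F\le C$ in both ensembles, and

$$\langle F\rangle_{\rm massive}-\langle F\rangle_{\rm quenched}\ge c\,(k/\mu)^3 .$$

Consequently $O((\mu/k)^6)$ samples distinguish the massive law from all quenched laws at once, with any fixed error probability.

*Proof.* Choose an even smooth $\psi$ supported in $(-1,1)$, with $\int_0^1\psi=0$ and $\int_0^1u^2\psi=1$. Put $u_i=\zeta_i/\zeta_k$ and $F=\sum_{i<k}\psi(u_i)=Z(\zeta_k)$. By (3.5), $\|F\|_2\le C$ for every $\tau$. Scale invariance and (2.4) give $\langle FT\rangle=0$. Next,

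$$\partial_{v_z}F=\frac12\sum_{i<k}u_i\psi'(u_i)\big(g_z(x_i)-g_z(x_k)\big)=\frac{x_k}{2z^2}\sum_{i<k}u_i(1-u_i^2)\psi'(u_i)+O\Big(\frac{k^5}{z^4}\Big).$$

The last sum divided by $k$ tends to $\int_0^1u(1-u^2)\psi'=3$, and $x_k/k^2\to\pi^2$. Pair (4.6) with $F$ and use (2.4) and (2.11):

$$\frac{d\langle F\rangle}{d\tau}=(3\pi^2+o(1))\,k^3\sum_af_a\int_{\mu_a}^\infty\frac{dz}{z^3\Lambda(z)}+O\Big(\varepsilon^5+\frac{\varepsilon^3}k\Big).$$

As $0<\Lambda(z)\le Cz$ on $[\mu,2\mu]$, the main term is at least a constant times $\varepsilon^3$. It dominates the error for large $k_0$ and $C_0$. Integrate over $\tau$.

The quenched law of $F$ does not depend on $\sigma$. Chebyshev's inequality for the sample mean of $F$ gives the test. ∎

The exponent 3 is also attained at $k=1$. For $\beta=2$, $\nu=0$ and one flavor, the limit $N\to\infty$ gives [14]

$$\mathbb P(\zeta_1>s)=e^{-s^2/4}\,\frac{I_0(\sqrt{s^2+\mu^2})}{I_0(\mu)},$$

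where $I_0$ is the modified Bessel function. Its large-argument expansion yields

$$\log\mathbb P(\zeta_1>2)-4\log\mathbb P(\zeta_1>1)=-\tfrac32\mu^{-3}+O(\mu^{-4}).$$

This combination vanishes for every quenched law $e^{-cs^2}$. For large $\mu$, the distance to all of them is therefore at least a constant times $\mu^{-3}$.

## 5 Application: error bars of the two-color lattice fits

The fits in [3] use $k=1$, $\beta=4$, $\nu=0$ and $N_F=4$ degenerate flavors. For this case (3.1) can be made explicit.

**Proposition 5.1.** For these parameters and $\mu\ge50$, one has $I_1<16$. Every unbiased estimator of $\Sigma$ from the smallest eigenvalue of $n$ independent samples then has relative standard deviation greater than $1/(4\sqrt n)$.

The proof is in Appendix D. Three of the fits tabulated in Appendix F of [3] have $\mu\ge50$.

| $\mu$ | $n$ | quoted condensate | quoted relative error | $1/(4\sqrt n)$ |
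|---|---|---|---|---|
| 82.0 | 105 | 0.1252(20) | 1.6% | 2.4% |
| 69.8 | 41 | 0.1064(34) | 3.2% | 3.9% |
| 52.35 | 155 | 0.0799(12) | 1.5% | 2.0% |

Within the fitted model, these errors cannot be standard deviations of an unbiased estimator based on the smallest eigenvalue. We have not examined how they were computed, and [3] defers a full analysis to later work.

Proposition 4.1 also identifies a systematic effect. Replacing $N_F=4$ by 8 changes the fitted condensate by a relative amount $2/\mu$ to leading order, or about 2–4% for these entries. After this shift, the two fitted laws differ only at order $\mu^{-3}$. At large $\mu$, a good fit therefore gives little evidence for either flavor number.

## 6 Conclusions and discussions

We have found the statistical limits of the fitting method of [3]. With $k$ eigenvalues per configuration and $k$ large, the best possible relative error of the condensate is $2/(\pi k\sqrt{\beta n})$. A nearly linear statistic attains it, whereas the distribution of $\lambda_k$ alone cannot. Heavy flavors are much harder to measure. With the condensate unknown they require of order $(\mu/k)^6$ configurations, so in this regime doubling $k$ is worth a 64-fold increase in $n$.

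These results concern independent samples of the RMT. For a gauge theory they apply only to the part of the spectrum that RMT describes. We have not estimated the rate of convergence in Proposition 3.2, and the constants in Sect. 4 are not explicit. The matching test is proved for large $k$; at $k=1$ we have only the example above.

One open direction is to compute the finite-$k$ Fisher information from the Janossy densities of [3]. Another is the exact order of the information in $\lambda_k$ alone. The logarithmic cutoff in Sect. 3.2 suggests $k^2/\log k$, which we have not proved.

## A Local law and tail bound

*Proof of Lemma 2.1(a).* Put $\eta=\operatorname{Re}z$ and

$$s=\frac{2y(z)}z=\sum_{i,\pm}\frac1{z\pm i\zeta_i},\qquad Q=s^2+\frac{zs}{2N}-1 .$$

First let $\eta\ge1$, with $|z|\le2N$ or $|\arg z|\le\pi/4$. Let $A_i\ge B_i$ be the two numbers $|z\pm i\zeta_i|$. Then

$$|x_i+z^2|=A_iB_i,\qquad A_i\ge\max(|z|,\zeta_i),\qquad B_i\ge\eta,\qquad\sum_iB_i^{-2}\le\frac{\operatorname{Re}s}\eta .$$

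For $v=v_z/z^2$, these bounds and (2.7) give

$$\Big|\frac8\beta S_v-Q\Big|\le\frac{C|s|}\eta,\qquad|\partial_vs|,\ |\partial_v\bar s|\le\frac{2|s|}{\eta^2}.$$

Moreover $|s|^2\le C(1+|Q|)$. This is immediate for $|z|\le2N$. In the sector it follows from $|s+z/2N|\ge|s|/\sqrt2$, which holds because $\operatorname{Re}s>0$. Consequently $|s(2s+z/2N)|=|s^2+Q+1|\le C(1+|Q|)$.

Apply (2.4) with $G=1$ and $F=Q^{p-1}\bar Q^p$, for an integer $p\ge1$:

$$\langle|Q|^{2p}\rangle\le\frac C\eta\big\langle(1+|Q|^{1/2})|Q|^{2p-1}\big\rangle+\frac C{\eta^2}\big\langle(1+|Q|)|Q|^{2p-2}\big\rangle .$$

By Hölder's inequality, $K=\|Q\|_{2p}$ satisfies $K^2\le C(K+K^{3/2})/\eta+C(1+K)/\eta^2$. Hence $K\le C/\eta$. Finally, $Q=(s-r)(s+1/r)$ and $\operatorname{Re}(s+1/r)\ge\sqrt3/2$. Therefore $\|s-r\|_{2p}\le C/\eta$.

Now let $z=\eta+it$ with $\eta<1$. The function $\eta\operatorname{Re}s$ increases with $\eta$, and $|s'|\le\operatorname{Re}s/\eta$. Integration gives $|s(z)-s(1+it)|\le\operatorname{Re}s(1+it)/\eta$, which extends the bound to this case. ∎

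*Proof of Lemma 2.1(b).* If $x>t^2$, then $g_{t/8}(x)\le g_t(x)/32$. So $\zeta_k>t$ implies $y(t/8)\le k+y(t)/32$. On the positive axis, $r$ decreases and $r(z)\ge(1+z/2N)^{-1}$. The deviations of $y(t/8)$ and $y(t)$ from their values in (a) must then sum to at least

$$\tfrac3{64}\,t\,r(t/8)-k\ge\tfrac1{100}\min(t,16N).$$

Thus $\mathbb P(\zeta_k>t)\le C\min(t,N)^{-p}$ for every $p$. This suffices for $t\le N^2$.

For $t>N^2$, use $S_x\le CN^2-\frac\beta{8N}\sum_ix_i$. Eq. (2.4) with $F=(\sum_ix_i)^p$ gives $\|\sum_ix_i\|_p\le CN^3$ by induction. Markov's inequality completes the proof. ∎

## B Smooth linear statistics

*Proof of Lemma 2.1(c).* Let $\tilde\psi(u+i\eta)=(\psi(u)+i\eta\psi'(u))\chi(\eta)$, with $\chi$ an even smooth cutoff equal to 1 near 0. The Cauchy–Pompeiu formula and the evenness of $\psi$ give

$$\psi(u)=\operatorname{Re}\int_{\operatorname{Re}z>0}g_z(u^2)\,\frac{2i}{\pi z}\,(\bar\partial\tilde\psi)(iz)\,d^2z. \tag{B.1}$$

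The weight has bounded support and is $O(\operatorname{Re}z/|z|)$. Also $zr(z)/2=\int g_z(\zeta^2)\rho_N(\zeta)d\zeta$, where $\rho_N=\frac1\pi\sqrt{1-\zeta^2/16N^2}$ on $[0,4N]$.

Part (a) now bounds $\sum_i\psi(\zeta_i/\ell)-\int\psi(\zeta/\ell)\rho_Nd\zeta$ in every $L^p$ for large $N$. For bounded $N$ the claim is trivial. Replacing $\rho_N$ by $1/\pi$ costs $O(\ell^3/N^2)=O(1)$.

For the variance, fix $z,z'$ with positive real parts. Multiply (2.9) at $Lz$ by $X(Lz')$ and use (2.4):

$$\Lambda(Lz)\langle X(Lz)X(Lz')\rangle=\Big\langle\sum_i\big(g_{Lz}\,g_{Lz'}(1-g_{Lz'})\big)(x_i)\Big\rangle+O(1).$$

By (2.8) and part (a), the right side divided by $L$ tends to

$$\frac1\pi\int_0^\infty\frac{z^2z'^2u^2\,du}{(u^2+z^2)(u^2+z'^2)^2}=\frac{z^2z'}{4(z+z')^2}.$$

Since $\Lambda(Lz)/L\to\beta z/2$, the covariance tends to $zz'/\big(2\beta(z+z')^2\big)$.

The Fourier transform of $u\mapsto g_z(u^2)$ is $\pi ze^{-z|\xi|}$. The limiting covariance is therefore the bilinear form of $\mathcal E/4\pi^2\beta$ on these functions. Dominated convergence in (B.1), justified by part (a), extends this to $\psi$. ∎

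## C Bounds for localized vector fields

*Proof of Lemma 2.2.* We may assume that $U,\tilde U$ are real with $C^2$ norm one. Put $\xi_i=x_i/\ell^2$, so that $\partial_{\tilde v}=\sum_i\tilde U(\xi_i)\partial_{\xi_i}$. Apply this derivative to (2.3).

The term proportional to $1/N$ contributes $O(\ell^2)$, since it has at most $N$ summands. The other one-body terms contribute $O(y(\ell))$, because $|U(\xi)|,|\tilde U(\xi)|\le\xi$. Each pair contributes $\beta$ times

$$(\tilde UU')[\xi_i,\xi_j]-\tilde U[\xi_i,\xi_j]\,U[\xi_i,\xi_j]=O\big((1+\xi_i)^{-1}(1+\xi_j)^{-1}\big).$$

Hence $|\partial_{\tilde v}S_v|\le C(\ell^2+y(\ell)^2)$, and Lemma 2.1(a) gives the second bound.

For the first, (2.4) gives $\langle S_v^{2p}\rangle=-(2p-1)\langle S_v^{2p-2}\partial_vS_v\rangle$. Therefore $\|S_v\|_{2p}^2\le(2p-1)\|\partial_vS_v\|_p$. ∎

*Proof of Lemma 2.3.* Let $\ell_j=100k\,2^j$. Define $E_0=\{\zeta_k<\ell_0\}$ and $E_j=\{\ell_{j-1}\le\zeta_k<\ell_j\}$ for $j\ge1$. By locality, on $E_j$ we may multiply each field by $\chi(x/\ell_j^2)$. Here $\chi$ is smooth, equals 1 on $[0,1]$, and is supported in $[0,2]$.

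The resulting fields have the form in Lemma 2.2 with $\ell=\ell_j$. For the fields $x$ and $v_z$, we have $\|U\|_{C^2}\le C16^j$. For $x-v_z=x^2/(x+z^2)$, we have $\|U\|_{C^2}\le C16^j\ell_j^2/|z|^2$.

For any such field $v$, we also have $\|\partial_vX(\omega)\|_p\le C\ell_j\|U\|_{C^2}$. Indeed, $|x\partial_xg_\omega|\le2$, and at most $3y(\ell_j)$ eigenvalues lie in the support.

Use $\mathcal A_v\mathcal A_{\tilde v}1=S_vS_{\tilde v}+\partial_vS_{\tilde v}$ together with Lemma 2.2 and Hölder's inequality. On $E_j$, each quantity then has $L^p$ norm at most its claimed bound times $C^{j+1}\mathbb P(E_j)^{1/2p}$. By Lemma 2.1(b), $\mathbb P(E_j)$ decays faster than any geometric sequence, so the sum over $j$ converges. ∎

## D The smallest eigenvalue of the chiral GSE with $N_F=4$

*Proof of Proposition 5.1.* Here $b=1$. Each factor $(x_j-x_i)_+^4$ is totally positive of order two. The FKG inequality [15] therefore applies to (2.1), and also after multiplication by one-body weights. It states that coordinatewise decreasing functions are positively correlated. In particular, reweighting by an increasing function lowers the mean of a decreasing one.

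*Tail of $x_1$.* Shifting all eigenvalues by $s$ gives

$$\partial_s\log\mathbb P(x_1>s)=-\frac12+\Big\langle\sum_i\frac1{x_i}+\frac{4y(\mu)}{\mu^2}\ \Big|\ x_1>s\Big\rangle .$$

By FKG, the conditional mean of $\sum_i1/x_i$ is at most its quenched counterpart. The conditional mean of $y(\mu)$ is at most the unconditioned quenched mean. That mean is at most $\mu/2$, by averaging (2.7) with $h_\mu=g_\mu-g_\mu^2\ge0$. Hence

$$\mathbb P(x_1>s)\le e^{2s/\mu}\,\mathbb P_{\rm quenched}(x_1>s).$$

The same shift writes the quenched probability as $e^{-s/2}\langle\prod_i(x_i+s)\rangle/\langle\prod_ix_i\rangle$, with averages in the quenched ensemble with $b=0$. By the Laguerre case of Aomoto's formula [16], this ratio is

$$\sum_{j=0}^N\binom Nj\frac{(s/4N)^j}{(1/2)_j}\le\cosh\sqrt s .$$

For $\mu\ge50$ we obtain $\mathbb P(x_1>s)\le e^{-0.46s}\cosh\sqrt s$. Termwise integration gives

$$\langle x_1\rangle\le\sum_{j\ge0}\frac{j!}{(2j)!\,0.46^{j+1}}<5.62,\qquad\langle x_1^2\rangle\le2\sum_{j\ge0}\frac{(j+1)!}{(2j)!\,0.46^{j+2}}<45.2 .$$

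*The mass term.* Let $Y(s)=\langle y(\mu)\mid x_1=s\rangle$. Raising $s$ to $s'$ reweights the other eigenvalues by the increasing function $\prod_{i\ge2}\big((x_i-s')_+/(x_i-s)\big)^4$. So $Y$ is nonincreasing.

At $s=0$ the other eigenvalues form an ensemble with $b=5$, for which again $h_\mu\ge0$. Thus $Y(s)\le Y(0)\le1+\mu/2$. Differentiating after the shift by $s$, and using FKG, gives

$$Y'(s)=-\frac1{\mu^2}\Big\langle\sum_ig_\mu(x_i)^2\Big\rangle+\operatorname{Cov}\Big(y(\mu),\ \sum_{i\ge2}\Big[\frac1{x_i}+\frac4{x_i+\mu^2}\Big]\Big)\ge-\frac{Y(s)}{\mu^2},$$

where the averages are conditional on $x_1=s$. Hence $|Y'|\le(1+\mu/2)/\mu^2\le0.0104$. It follows that $\|\Pi X(\mu)\|_2\le0.0104\sqrt{45.2}<0.07$.

Eq. (3.1) now gives $\sqrt{I_1}<\sqrt{11.24}+0.56<4$. ∎
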